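\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ps}{P_{\rm sol}}

\begin{document}
\title{Solving satisfiability problems by restarts: The optimal exponent of short local searches at large $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Walk-SAT with random restarts needs exponential time on highly constrained random formulas. We ask how far the exponent can be lowered by a better choice of the variable to be flipped. We answer this for large clause length $K$, for runs of length linear in the number $N$ of variables, and for all heuristics which inspect a neighborhood of fixed radius around a random unsatisfied clause. At a fixed fraction of the satisfiability threshold, the best such heuristic beats random guessing by a factor $\exp[(\kappa+o_K(1))N\ln^2K/K]$, with $\kappa=1/2$ for $K$-SAT and $\kappa=1/4$ for $K$-XOR-SAT. This optimum is reached by every fixed proper mixture of walk steps and greedy steps which break the fewest clauses. For $K$-XOR-SAT, and for $K$-SAT close to its threshold, the pure walk gains nothing of this order.
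\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Stochastic local search algorithms like walk-SAT \cite{SKC} repair an assignment by flipping variables in unsatisfied clauses. Barthel, Hartmann and Weigt \cite{BHW}, and independently Semerjian and Monasson \cite{SeMo}, described their dynamics on random formulas by approximate methods. Above a dynamical threshold, a solution is reached only by a rare fluctuation. If the search is restarted after a linear number of steps, as proposed by Sch\"oning \cite{Sc}, the number of restarts grows like $e^{N\tau}$. In Ref.~\cite{BHW} the exponent $\tau$ is estimated for the pure walk. Greedy steps are outside the reach of that approximation, and the comparison and systematic improvement of heuristics are left as open problems.

Several rigorous results have been obtained since. For large $K$, the pure walk solves random $K$-SAT in linear time up to $2^K/(25K)$ clauses per variable \cite{CoFr}. Above a constant times $2^K\ln^2K/K$, it succeeds with probability at most $e^{-N/K^2}$, even in $e^{N/K^2}$ steps \cite{CHH}. Wider classes of local and low-degree algorithms are known to fail at high density \cite{GaSu,BrHu,Yu}, but those results do not determine the exponential rate of the success probability.

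On the algorithmic side, Sch\"oning's worst-case exponent for $K$-SAT lies about $1/K$ below the trivial value $\ln2$. For random formulas at the satisfiability threshold, savings of order $\ln K/K$ are possible \cite{Vy}. Lincoln and Yedidia \cite{LiYe}, in the work closest to ours, obtained savings of order $\ln^2K/K$. They sample assignments, keep those which satisfy unusually many clauses, and search exhaustively around them. We know of no earlier lower bound which matches this order for a general class of algorithms.

In this paper we determine how much can be gained by changing the heuristic of restarted walk-SAT. For large $K$ and high density the optimal savings are of order $\ln^2K/K$, and we find the constant for both models of Ref.~\cite{BHW}. Ordinary greedy steps already attain it. No heuristic of fixed range does better, however large its range and its linear cutoff are.

The main work is the lower bound. It starts from the fact that a random formula, conditioned on finitely many rounds of messages, is again uniformly random within classes. This kind of conditioning is familiar from iterative methods for spin glasses \cite{Bo} and from colored configuration models \cite{BoCa}. We use it to replace the output of an algorithm by an average over assignments which the algorithm cannot yet tell apart, at a known cost in entropy. The nested tuples which result are reminiscent of the branching overlap structures of Huang and Sellke \cite{HuSe}. We need no stability of the algorithm, and we can follow exponentially small probabilities.

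Section~\ref{sec:model} defines the models and algorithms, and Sec.~\ref{sec:res} states the results. The lower bound is proved in Sec.~\ref{sec:low}. Section~\ref{sec:up} treats walk-SAT with and without greedy steps. We close with some open questions.

\section{The models}
\label{sec:model}

\subsection{Random $K$-SAT and $K$-XOR-SAT}

A random formula has $M=\lfloor\alpha N\rfloor$ independent clauses over variables $y_1,\dots,y_N\in\{\pm1\}$. Clause $\mu$ has $K$ \emph{positions} $(\mu,j)$. They hold distinct, uniformly chosen variables $i(\mu,j)$ and independent uniform signs $J_{\mu j}$. We put
\begin{equation}
\label{eq:w}
w(J;m_1,\dots,m_K)=
\begin{cases}
1-\prod_j\frac{1+J_jm_j}{2} & \text{for $K$-SAT},\\[1mm]
\frac12\big(1+\prod_jJ_jm_j\big) & \text{for $K$-XOR-SAT}.
\end{cases}
\end{equation}
For $m_j=\pm1$ this is the indicator that the clause is satisfied. We also use it for $m_j\in[-1,1]$.

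The parameters of the two models are
\begin{equation}
\begin{array}{llll}
K\text{-SAT:}\quad & d=K\alpha/(2^K-1),\quad & \tau_0=-\alpha\ln(1-2^{-K}),\quad & \kappa=1/2,\\[1mm]
K\text{-XOR-SAT:}\quad & d=K\alpha, & \tau_0=\alpha\ln2, & \kappa=1/4 .
\end{array}
\end{equation}
Here $d$ is the density in units of the Poissonian estimate $\alpha_d$ for the dynamical threshold \cite{BHW}. A fixed assignment is a solution with probability $e^{-N\tau_0+O(1)}$, so $\tau_0$ is the exponent of random guessing. We always assume $1\le d\le K$, which implies $\tau_0\le1$. This range contains the whole satisfiable phase above $\alpha_d$. For large $K$ the satisfiability threshold lies at $d\sim K\ln2$ for $K$-SAT \cite{AcPe}, and at $d\sim K$ for $K$-XOR-SAT \cite{PiSo}.

The limit $N\to\infty$ is taken first, and ``w.h.p.'' means with probability tending to one in this limit. In calculations we let all the $i(\mu,j)$ be independent. With probability bounded away from zero no clause then repeats a variable, and conditioning on this event gives the original model. Upper bounds on probabilities and on non-negative expectations thus carry over, up to a factor independent of $N$.

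\subsection{Stochastic local search with restarts}
\label{sec:sls}

A \emph{run} starts from a uniformly random assignment. In each step it selects a uniformly random unsatisfied clause $C$, and a rule flips one of the variables of $C$, or none. The run ends when it finds a solution, or after $t_fN$ steps.

The \emph{ball} of radius $\ell$ around $C$ consists of the clauses reached from $C$ by at most $\ell$ moves between clauses sharing a variable, together with their variables. A \emph{local heuristic} chooses among the $K+1$ outcomes with probabilities which are an arbitrary function of this ball. It may use the signs and the current values, but not the names of variables and clauses. We also allow the rule to be exchanged a fixed number of times, at prescribed steps. The rules, the radius $\ell$ and the cutoff $t_f$ may depend on $K$ and $\alpha$, but not on $N$.

The \emph{break count} of a variable is the number of satisfied clauses which become unsatisfied if it is flipped. In this paper walk-SAT flips
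\begin{itemize}
\item with probability $q$ a uniformly random variable of $C$ (\emph{walk step}),
\item with probability $1-q$ a variable of $C$ with minimal break count (\emph{greedy step}).
\end{itemize}
For $K$-XOR-SAT this is the algorithm of Ref.~\cite{BHW}. For $K$-SAT it is the variant called ``minimal negative gain'' there. The other walk-SAT variants of that paper are local heuristics too, and so is focused Metropolis search \cite{SAO}. Sch\"oning's algorithm is the case $q=1$, $t_f=3$.

For a given formula, let $\Ps$ be the probability that one run finds a solution. The expected number of runs is $1/\Ps=e^{N\tau}$, which defines the \emph{time exponent} $\tau$.

\section{Results on the solution time}
\label{sec:res}

We write
\begin{equation}
\tau_*=\tau_0-\kappa\,\frac{\ln d\,\ln K}{K},\qquad \Delta=\frac{\ln^2K}{K}.
\end{equation}
The first two theorems hold for both models.

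\begin{theorem}
\label{th:low}
For every $\varepsilon>0$ there is $K_0$ such that the following holds for $K\ge K_0$ and $1\le d\le K$. For every local heuristic and every fixed $t_f$, w.h.p.
\[
\tau\ge\tau_*-\varepsilon\Delta .
\]
This holds simultaneously for all choices of the steps at which the rule is exchanged.
\end{theorem}

Note that $K_0$ depends neither on the radius of the heuristic nor on the cutoff.

\begin{theorem}
\label{th:up}
For every $\varepsilon>0$ and $0<q<1$ there is $K_0$ such that the following holds for $K\ge K_0$, $1\le d\le K$ and $t_f\ge1$. W.h.p., either the formula is unsatisfiable or walk-SAT has
\[
\tau\le\tau_*+\varepsilon\Delta .
\]
\end{theorem}

Together they determine the optimal savings $\tau_0-\tau$ to leading order, whenever the formula is satisfiable and $d$ is at least a fixed positive power of $K$. At a fixed fraction of the satisfiability threshold the savings are $(\kappa+o_K(1))\Delta$. For example, for $K$-SAT at $\alpha=2^K\ln2-K$ the best local heuristic needs
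\[
2^N\exp\Big[-\Big(\frac12+o_K(1)\Big)\frac{\ln^2K}{K}\,N\Big]
\]
restarts. In the following cases we also show that the greedy steps are needed.

\begin{theorem}
\label{th:walk}
For every $\varepsilon>0$ there is $K_0$ such that the following holds for $K\ge K_0$ and $1\le d\le K$. Consider $K$-XOR-SAT, or $K$-SAT with $\alpha\ge2^K\ln2-K$. For every fixed $t_f$, the pure walk ($q=1$) has w.h.p.
\[
\tau\ge\tau_0-\varepsilon\Delta .
\]
\end{theorem}

\section{A query approach to the lower bound}
\label{sec:low}

We prove the lower bound for a more powerful class of algorithms, which is easier to analyze. A \emph{query algorithm} knows all signs and has unlimited computing power. It learns about the variables $i(\mu,j)$ only through a number of adaptive queries which is bounded independently of $N$. There are two kinds:
\begin{itemize}
\item A \emph{variable query} names a set of variables. The answer is the set of positions which hold one of them.
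\item A \emph{position query} names a set of positions. The answer tells, for every variable, how many of these positions hold it.
\end{itemize}

Let $\cA$ be a finite alphabet, and let $f(J;a_1,\dots,a_K)\ge0$ be a clause weight. For $y\in\cA^N$ put
\[
G_f(y)=\prod_{\mu=1}^Mf(J_\mu;y_{i(\mu,1)},\dots,y_{i(\mu,K)}).
\]
For a sequence of sets $\cY\subseteq\cA^N$ define
\begin{equation}
V(f,\cY)=\sup_R\limsup_{N\to\infty}\frac1N\ln\sup\E\,G_f(y_{\rm out}),\qquad
V_0(f,\cY)=\limsup_{N\to\infty}\frac1N\ln\max_{y\in\cY}\E\,G_f(y).
\end{equation}
The inner supremum is over algorithms with at most $R$ queries and output $y_{\rm out}\in\cY$. Randomization does not increase it. In particular, $V(w,\{\pm1\}^N)$ is the exponential rate of the best success probability.

\begin{proposition}
\label{pr:query}
For every $\varepsilon>0$, all sufficiently large $K$ and $1\le d\le K$, we have $V(w,\{\pm1\}^N)\le-\tau_*+\varepsilon\Delta$.
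\end{proposition}

\subsection{Averaging over indistinguishable assignments}

The queries divide the possible outputs into polynomially many cells of equally promising candidates. We look at the last moment at which the eventual output lies in a large cell. There are few candidates for it at that moment, and none of them is much better than an average over its cell.

For an integer $p\ge2$, define a weight on the alphabet $\cA^p$ by choosing one of the $p$ components independently in every position:
\[
f^{(p)}(J;\mathbf a_1,\dots,\mathbf a_K)=p^{-K}\sum_{\lambda_1,\dots,\lambda_K=1}^pf(J;a_1^{\lambda_1},\dots,a_K^{\lambda_K}).
\]

\begin{lemma}
\label{le:av}
Let $H\ge0$ and $\cG\subseteq\cY^p$. Suppose that, for large $N$, every $\Gamma\subseteq\cY$ with $|\Gamma|\ge e^{HN}$ satisfies $\Gamma^p\cap\cG\ne\emptyset$. Then
\[
V(f,\cY)\le H+\max\big\{V_0(f,\cY),\,V(f^{(p)},\cG)\big\}.
\]
\end{lemma}

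\begin{proof}
Take a deterministic algorithm with $R$ queries, and fix a small $\delta>0$. We let it begin with a query for the set of all positions. Then we split every position query into queries for disjoint sets of size at most $\delta N$. The new number $T$ of queries is still bounded. A position is \emph{fresh} until it has been named in one of the initial queries. The exponents in the factors $N^{O(1)}$ below depend only on $R,\delta,p,|\cA|,K$ and $\alpha$.

\emph{Classes.} After $t$ queries, two non-fresh positions belong to the same \emph{class} if they lie in the same queried position sets and in the same answers to variable queries. There are at most $2^t$ classes. Let $n_I(v)$ be the number of positions in class $I$ which hold the variable $v$. Let $\cT_t$ be the information given by the signs, the first $t$ queries with their answers, and all the vectors $n_I$.

Permuting the variables inside a class, or changing those in fresh positions, changes no answer and hence no query. Given $\cT_t$, each class therefore carries a uniformly random arrangement of the multiset $n_I$, and each fresh position carries a uniformly random variable. All of these are independent.

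\emph{Cells.} Two vectors in $\cY$ lie in the same \emph{cell} at time $t$ if they agree in all the numbers
\begin{equation}
\label{eq:cell}
\#\{v:y_v=a\},\qquad \sum_{v:\,y_v=a}n_I(v)\qquad(a\in\cA,\ I\text{ a class}).
\end{equation}
There are $N^{O(1)}$ cells. We claim that, if $y,y^1,\dots,y^p$ lie in one cell, then
\begin{equation}
\label{eq:mix}
\E[G_f(y)\,|\,\cT_t]\le N^{O(1)}\,\E[G_{f^{(p)}}(y^1,\dots,y^p)\,|\,\cT_t].
\end{equation}
Both sides average the same non-negative function of the letters placed in the positions. On the left, position $e$ gets the letter $y_{i(e)}$. On the right it gets $y^{\lambda_e}_{i(e)}$, with independent uniform $\lambda_e$. In the fresh positions the two laws agree. Different classes are independent, and within a class both laws are exchangeable. So it is enough to show that, on the right, the letter counts in a class equal those of $y$ with probability $N^{-O(1)}$.

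Group the positions of the class by the word $(y^1_{i(e)},\dots,y^p_{i(e)})$. The group sizes are fixed by $\cT_t$. Form the matrix of the expected numbers of positions in each group which get each letter. Its row sums are the group sizes. By (\ref{eq:cell}), its column sums are the letter counts of $y$. By the integrality theorem for network flows, its non-integer entries can be rounded up or down without changing any of these sums. The rows of actual counts are independent multinomial vectors, whose probabilities are multiples of $1/p$. By Stirling's formula each equals its rounded mean with probability $N^{-O(1)}$. This proves (\ref{eq:mix}).

\emph{Counting candidates.} Let $L_t$ be the union of the cells of size less than $e^{HN}$ at time $t$, so that $|L_t|\le N^{O(1)}e^{HN}$. Given $\cT_t$, we count the possible cell partitions at time $t+1$.
\begin{itemize}
\item After a variable query there is only one, since each $n_I$ is split according to a known set of variables.
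\item After a query for a set $E$ of fresh positions there are at most $\binom{N+|E|}{|E|}$, one for each multiset $n_E$.
\item After any other position query $E$ there are at most $\binom{KM}{|E|}$, since we choose sub-multisets of the $n_I$ with total size $|E|$.
\end{itemize}
All three numbers are at most $e^{\delta'N}$, where $\delta'\to0$ as $\delta\to0$. For $t<T$ there is thus a set $L_t^+\supseteq L_{t+1}$, determined by $\cT_t$, with $|L_t^+|\le N^{O(1)}e^{(H+\delta')N}$. Put $L_T^+=\{y_{\rm out}\}$.

If $y_{\rm out}\notin L_0$, then the largest $t$ with $y_{\rm out}\notin L_t$ has $y_{\rm out}\in L_t^+\setminus L_t$. The set $L_0$ is deterministic. Hence
\begin{equation}
\E\,G_f(y_{\rm out})\le\sum_{y\in L_0}\E\,G_f(y)+\sum_{t=0}^T\E\sum_{y\in L_t^+\setminus L_t}\E[G_f(y)\,|\,\cT_t].
\end{equation}
The first sum has exponential rate at most $H+V_0(f,\cY)$. The cell of any $y\notin L_t$ contains a tuple from $\cG$. By (\ref{eq:mix}), each term in the last sum is at most $N^{O(1)}X_t$, where
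\[
X_t=\max_{\mathbf y\in\cG}\E[G_{f^{(p)}}(\mathbf y)\,|\,\cT_t].
\]
A query algorithm can learn $\cT_t$ with $t+2^t$ queries and output the maximizer. So $\E X_t$ has rate at most $V(f^{(p)},\cG)$. The lemma follows on letting $\delta\to0$.
\end{proof}

\subsection{The success probability of query algorithms}

We prove Proposition~\ref{pr:query} by applying the lemma twice. Fix integers $p,s\ge2$. In this subsection $K$ is large in terms of $p$ and $s$, and $c_1,c_2$ depend only on $p$ and $s$. For $m\in[-1,1]^N$ define the \emph{softness}
\[
S(m)=\frac1N\sum_v(1-m_v^2).
\]

The first application replaces an assignment by a soft vector. The binary entropy satisfies
\begin{equation}
\label{eq:h}
h(z)\le z(1-z)\ln K+2/K\qquad(0\le z\le1).
\end{equation}
To see this, take $z\le1/2$ and use $h(z)\le z\ln(e/z)$. It gives $h(z)-z(1-z)\ln K\le z[\ln(e/(Kz))+z\ln K]$. For $z\le e^2/K$ the right side is at most $2/K$. On $[e^2/K,1/2]$ the bracket is convex and negative at both ends.

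Let $\Gamma\subseteq\{\pm1\}^N$ have mean vector $m$. Subadditivity of entropy and (\ref{eq:h}) give $\ln|\Gamma|\le N[\frac14S(m)\ln K+2/K]$. The average of $p$ independent uniform elements of $\Gamma$ has expected softness $(1-1/p)S(m)$. Put
\[
S_0=\frac{4\kappa\ln d}{K},\qquad H_0=\frac p{p-1}\,\frac{\kappa\ln d\,\ln K}{K}+\frac2K,
\]
and let $\cY_1$ be the set of $m\in\{-1,-1+\frac2p,\dots,1\}^N$ with $S(m)\ge S_0$. Every $\Gamma$ of size at least $e^{H_0N}$ then contains a $p$-tuple whose average is in $\cY_1$. Since $w$ is multilinear, $w^{(p)}$ of a tuple equals $w$ of its average. Lemma~\ref{le:av} and Jensen's inequality give
\begin{equation}
\label{eq:first}
V(w,\{\pm1\}^N)\le H_0+\max\{-\tau_0,\,V(w,\cY_1)\},\qquad V(w,\cY_1)\le\frac1sV(f,\cY_1),
\end{equation}
where $f=w^s$ from now on.

The second application makes the vector much softer. This costs more entropy, but the cost is divided by $s$. Put
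\[
\rho=\frac{4p\ln K}{K},\qquad H_1=\rho\ln K=4p\Delta,
\]
and let $\cG_1$ consist of the pairs $(m,m')\in\cY_1^2$ which differ in at least $\rho N$ coordinates. At most $(ep/\rho)^{\rho N}<e^{H_1N}$ vectors differ from a given one in fewer coordinates. Lemma~\ref{le:av} thus gives
\begin{equation}
\label{eq:second}
V(f,\cY_1)\le H_1+\max\big\{V_0(f,\cY_1),\,V(f^{(2)},\cG_1)\big\}.
\end{equation}
We show below that in both models
\begin{equation}
\label{eq:static}
\max\big\{V_0(f,\cY_1),\,V(f^{(2)},\cG_1)\big\}\le-s\tau_0+2H_1+c_1/K .
\end{equation}
Equations (\ref{eq:first})--(\ref{eq:static}) yield
\[
V(w,\{\pm1\}^N)\le-\tau_*+\Big(\frac1{p-1}+\frac{12p}{s}\Big)\Delta+\frac{c_2}{K}.
\]
Choosing first $p$, then $s$, and then $K$ large proves Proposition~\ref{pr:query}.

For (\ref{eq:static}) the algorithm no longer matters: we bound the expectation of $\max_{\cG_1}G_{f^{(2)}}$. Write $\bar m=(m+m')/2$, and let $\la\cdot\ra$ denote the average over independent fair choices between $m$ and $m'$ in the positions of a clause. Wherever $m_v\ne m'_v$ we have $|\bar m_v|\le1-1/p$.

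\subsubsection{Random $K$-XOR-SAT}

For a clause with variables $i_1,\dots,i_K$ put $a=\prod_jJ_jm_{i_j}$. Then $2^sf=(1+a)^s\le1+sa+2^sa^2$. For fixed $m\in\cY_1$ we have $\E a=0$ and $\E a^2\le(1-S_0)^K\le1/d$. Since $\alpha=d/K$, this gives $V_0(f,\cY_1)\le-s\tau_0+2^s/K$.

For $(m,m')\in\cG_1$, choose a set $B$ of $\lceil\rho N\rceil$ coordinates where the two vectors differ. The numbers $1-(m_v^2+m_v'^2)/2$ have sum at least $S_0N$, and each is either zero or at least $1/p$. Setting some of them to zero, we get a vector $z$ with at most $pS_0N+1\le\rho N$ non-zero entries and with sum still at least $S_0N$. Then
\begin{equation}
\label{eq:dom}
2^sf^{(2)}\le1+s|\la a\ra|+2^s\la a^2\ra\le1+s\Big(1-\frac1p\Big)^{\#\{j:\,i_j\in B\}}+2^s\prod_j(1-z_{i_j}).
\end{equation}
The right side depends on the pair only through $(B,z)$. For these there are at most $N^{O(1)}(e(p+1)/\rho)^{2\rho N}\le e^{2H_1N}$ choices. For each choice, the right side of (\ref{eq:dom}) has mean at most
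\[
1+s(1-\rho/p)^K+2^s(1-S_0)^K\le1+sK^{-4}+2^s/d .
\]
We multiply over the independent clauses and sum over $(B,z)$. The result is $V(f^{(2)},\cG_1)\le-s\tau_0+2H_1+(s+2^s)/K$, which proves (\ref{eq:static}).

\subsubsection{Random $K$-SAT}

Now put $a=a(m)=\prod_j(1+J_jm_{i_j})/2$, so that $f=(1-a)^s$. We have
\begin{equation}
\label{eq:mom}
\E\,a(m)=2^{-K},\qquad\E\,a(m)^2=2^{-K}\big(1-S(m)/2\big)^K .
\end{equation}
For $m,m'\in\cY_1$, the same calculation gives $\E\la a^2\ra\le2^{-K}(1-S_0/2)^K\le2^{-K}/d$. Also $\la a\ra=a(\bar m)$. The quantity $g=1-f^{(2)}\in[0,1]$ satisfies
\[
s\,a(\bar m)-s^2\la a^2\ra\le g\le s\,a(\bar m).
\]
Since $\alpha2^{-K}\le d/K\le1$, we find $\alpha\E g\ge s\alpha2^{-K}-s^2/K$. With $m=m'$ this gives $V_0(f,\cY_1)\le-s\alpha2^{-K}+s^2/K$.

For $(m,m')\in\cG_1$ we have $S(\bar m)\ge\rho/p=4\ln K/K$, so (\ref{eq:mom}) gives $\alpha\E g^2\le s^2/K^2$. Using $(1-g)^K\le1-Kg+K^2g^2$ and $|\cG_1|\le(p+1)^{2N}$, we get
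\[
\E\max_{\cG_1}G_{f^{(2)}}\le\Big(\sum_{\cG_1}\E\,G_{f^{(2)}}^K\Big)^{1/K}
\le\exp\Big[N\Big(-s\alpha2^{-K}+\frac{2\ln(p+1)+2s^2}{K}\Big)+O(1)\Big].
\]
Finally $\tau_0\le\alpha2^{-K}+2^{-K}$. This proves (\ref{eq:static}) and completes the proof of Proposition~\ref{pr:query}.

\subsection{From local search to queries}

We now prove Theorem~\ref{th:low}. A run has a linear number of steps, while only a bounded number of queries is allowed. We will treat the steps in batches and guess the outcomes of the few which interfere. Fix $\xi>0$. The constants $\theta,T,\gamma,\beta,D,\delta$ are chosen in this order.

\emph{Almost-solutions are enough.} Choose $\theta>0$ such that there are at most $e^{\xi N}$ sets of at most $\theta N$ clauses. Suppose a query algorithm outputs, with probability $P$, an assignment with at most $\theta N$ unsatisfied clauses. Choose one of these sets $Q$ uniformly, reverse $J_{\mu1}$ for $\mu\in Q$, and run the algorithm on the modified formula. This formula has the original law and is independent of $Q$. If the set of clauses left unsatisfied is $Q$, the output solves the original formula. Hence
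\begin{equation}
\label{eq:almost}
P\le\exp\big[N\big(V(w,\{\pm1\}^N)+\xi+o(1)\big)\big].
\end{equation}

\emph{Independent draws.} We generate the run from independent \emph{draws}, each consisting of a uniformly random clause and a random number for the rule. A draw of an unsatisfied clause is a step, and any other draw flips nothing. We stop as soon as at most $\theta N$ clauses are unsatisfied. Until then each draw is a step with conditional probability at least $\theta/\alpha$. Choose an integer $T$ such that a binomial variable with parameters $TN$ and $\theta/\alpha$ is at most $t_fN$ with probability at most $e^{-N}$. Up to an event of this probability, a successful run is stopped within $TN$ draws.

\emph{Batches.} Choose $\gamma>0$ such that there are at most $e^{\xi N}$ ways to mark at most $\gamma N$ of the $TN$ draws and give each marked draw one of $K+1$ outcomes. Choose $\beta>0$ with $2^T(2\beta)^\gamma\le1/e$. Call a clause \emph{regular} if its ball is a tree and each variable in the ball occurs in at most $D$ clauses of the formula. The formula converges locally in probability to a tree with Poissonian variable degrees. So for large $D$, w.h.p. at most $\beta M$ clauses are not regular. We call such a formula \emph{typical}.

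Divide the draws into batches of $\lfloor\delta N\rfloor$. A draw is \emph{exceptional} if its clause is not regular, or if its ball contains a variable of a clause drawn earlier in the same batch. A given clause shares a variable with the balls of at most $(KD)^{\ell+2}$ regular clauses. For small $\delta$ and a typical formula, each draw is therefore exceptional with conditional probability at most $2\beta$. More than $\gamma N$ draws are exceptional with probability at most $2^{TN}(2\beta)^{\gamma N}\le e^{-N}$.

\emph{Simulation.} A query algorithm which knows the current assignment can find the balls of all regular clauses, up to names, with a bounded number of queries. One variable query gives the value in every position. The trees are then built up in $\ell$ rounds. In each round, every position carries a description of the subtree found so far on the side of its clause. One position query per description gives every variable the multiset of descriptions in its positions. One variable query per multiset returns this to the positions, each of which removes its own contribution. Degrees above $D$ are reported by a single overflow symbol, so the number of descriptions and multisets is bounded.

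The algorithm generates the initial assignment and the draws itself. It guesses at random the exceptional draws and their outcomes, and the draws at which the rule is exchanged and the run is stopped. If at most $\gamma N$ draws are exceptional, the guess is right with probability at least $N^{-O(1)}e^{-\xi N}$. At the start of each batch it finds the balls. The ball of a non-exceptional draw has not changed since then, so its outcome can be computed. One query, for the positions flipped an odd number of times in the batch, then gives the new assignment.

With a right guess this reproduces the stopped run, using a bounded number of queries. By (\ref{eq:almost}),
\[
\E\big[\Ps\mathbf 1_{\rm typical}\big]\le2e^{-N}+\exp\big[N\big(V(w,\{\pm1\}^N)+2\xi+o(1)\big)\big].
\]
Apply Proposition~\ref{pr:query} with $\varepsilon/2$, take $\xi=\varepsilon\Delta/8$, and recall that $\tau_*\le1$. By Markov's inequality, the probability that the formula is typical and has $\tau<\tau_*-\varepsilon\Delta$ is exponentially small. This bound is uniform in the steps at which the rule is exchanged, and there are only polynomially many choices for them. Theorem~\ref{th:low} follows. \qed

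\section{The descent towards a solution}
\label{sec:up}

We show next that greedy steps lead to a typical solution from a distance of about $\kappa N\ln d/K$. Radii of this order were used by Lincoln and Yedidia \cite{LiYe}, and the mechanism is that of bit-flipping decoders \cite{SiSp}. We first condition on one solution and then compare with the total number $Z$ of solutions, following Achlioptas and Coja-Oghlan \cite{AcCo}.

\begin{lemma}
\label{le:Z}
For large $K$, w.h.p. either $Z=0$ or $Z\ge2^Ne^{-N\tau_0-N/K}$.
\end{lemma}

\begin{proof}
A solvable system of $M$ linear equations modulo 2 has at least $2^{N-M}$ solutions. This settles $K$-XOR-SAT.

Achlioptas and Peres \cite{AcPe} proved that random $K$-SAT is w.h.p. satisfiable for $\alpha<2^K\ln2-\frac12(K+1)\ln2-1-o_K(1)$. For large $K$ this includes $\alpha_1=2^K\ln2-K$. For $\alpha\ge\alpha_1$ we have $\tau_0\ge\ln2-K2^{-K}$, and the claimed bound is less than one. For $\alpha<\alpha_1$, add independent clauses until the density is $\alpha_1$. If $Z$ is below the claimed bound, the conditional expectation of the number of remaining solutions is at most $\exp[N(K2^{-K}-1/K)+O(1)]\to0$. Since a solution remains w.h.p., this case has vanishing probability.
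\end{proof}

If $d<K^\varepsilon$, then $\tau_0-\tau_*\le\varepsilon\Delta/2$. In this case Theorem~\ref{th:up} follows from $\Ps\ge2^{-N}Z$ and Lemma~\ref{le:Z}, and Theorem~\ref{th:walk} follows from Theorem~\ref{th:low}. We therefore assume $K^\varepsilon\le d\le K$ from now on.

\subsection{The neighborhood of a solution}

Put
\[
r_0=\Big\lfloor\kappa(\ln d-3\ln\ln K)\frac NK\Big\rfloor,\qquad r_1=\Big\lceil\frac NK\Big\rceil,\qquad n=\Big\lceil\frac N{50K}\Big\rceil .
\]
Given a solution $y$ and an assignment $\sigma$, call a variable \emph{wrong} if they differ there, and \emph{right} otherwise. Let $r$ be the number of wrong variables. We call $y$ \emph{attractive} if the following holds for all $\sigma$:
\begin{itemize}
\item[(a)] If $r_1\le r\le2r_0$, then at least $dN/(4K)$ clauses are unsatisfied.
\item[(b)] If $r_1\le r\le r_0$, then any $n$ variables occupy at most $2dn$ positions in unsatisfied clauses.
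\item[(c)] If $r_1\le r\le r_0$, then in at least half of the unsatisfied clauses all variables of minimal break count are wrong.
\end{itemize}

\begin{lemma}
\label{le:att}
For large $K$ and $N$, conditioned on $y$ being a solution, $y$ is attractive with probability at least $1-e^{-3N/K}$.
\end{lemma}

\begin{proof}
The clauses remain independent under the conditioning. We write $c,c'$ for positive absolute constants, which may change from line to line. There are $e^{O(N\Delta)}$ choices of an assignment $\sigma$ with $r\le2r_0$ and a set $A$ of $n$ variables. It is therefore enough to bound each failure probability by $\exp(-cN\ln^3K/K)$ for fixed $\sigma$ and $A$.

The number of unsatisfied clauses is binomial. Up to a factor $1+o(1)$, its mean is $dN/K$ times $1-(1-r/N)^K$ for $K$-SAT, and $dN/K$ times $\frac12[1-(1-2r/N)^K]$ for $K$-XOR-SAT. Both factors exceed $0.4$ for $r_1\le r\le2r_0$. By the Chernoff bound, (a) fails with probability at most $e^{-cdN/K}$.

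Call a position \emph{critical} if its clause is satisfied but would become unsatisfied on reversing that literal. We count the critical positions holding a variable as its break count; this agrees with the definition when no clause repeats a variable. Let $X$ be the number of critical positions holding variables of $A$, or the number of positions in unsatisfied clauses holding variables of $A$. In either case $X$ is a sum of $M$ independent copies of a variable $Y\ge0$ with
\[
\E Y\le dn/M,\qquad\E[Y^2e^Y]\le c'dn/M .
\]
Indeed, let $Y'$ be binomial with parameters $K$ and $n/N$. Since $Kn/N\le1$, we have $\E[Y'^2e^{Y'}]\le c'Kn/N$. For $K$-XOR-SAT, $Y$ is dominated by $Y'$. For $K$-SAT and unsatisfied clauses, $\mathbb P(Y=j)\le\mathbb P(Y'=j)/(2^K-1)$ for $j\ge1$. For $K$-SAT and critical positions, $Y\le1$ and $\E Y\le Kn/(N(2^K-1))$.

For $|\lambda|\le1$ we have $\ln\E e^{\lambda(Y-\E Y)}\le\lambda^2\E[Y^2e^Y]/2$. Hence
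\begin{equation}
\label{eq:bern}
\mathbb P\big(|X-\E X|\ge x\,dn\big)\le2e^{-cx^2dn}\qquad(0<x\le1).
\end{equation}
Taking $x=1$ proves (b).

Up to a common factor $1+o(1)$, the mean break counts are as follows:
\[
\begin{array}{llll}
 & \text{right variable}\quad & \text{wrong variable}\quad & \\
K\text{-SAT} & d & d(1-\eta) & \eta=(1-r/N)^{K-1},\\
K\text{-XOR-SAT}\quad & d(1+\eta)/2 & d(1-\eta)/2 & \eta=(1-2r/N)^{K-1}.
\end{array}
\]
For $K$-SAT, a clause whose only true literal belongs to a wrong variable needs a second wrong variable in order to be satisfied by $y$. For $K$-XOR-SAT, a clause is satisfied exactly if an even number of its positions hold wrong variables. In both models the two means differ by $d\eta$, and the choice of $r_0$ ensures $d\eta^2\ge\frac12\ln^3K$ for $r\le r_0$.

Let $b$ be the midpoint of the two means. Call a variable \emph{misleading} if it is right with break count at most $b$, or wrong with break count at least $b$. If $A$ consists of misleading variables of one kind, its total break count deviates from the mean by at least $\eta dn/3$. By (\ref{eq:bern}) this has probability at most $\exp(-cN\ln^3K/K)$.

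We may thus assume that there are fewer than $n$ misleading variables of each kind. By (b) they occur in at most $4dn\le dN/(8K)$ unsatisfied clauses, which by (a) is at most half of them. Every other unsatisfied clause contains a wrong variable, with break count below $b$, and all its right variables have break counts above $b$. This proves (c).
\end{proof}

By Lemma~\ref{le:att} and Markov's inequality, w.h.p.
\begin{equation}
\label{eq:bad}
\#\{\text{solutions which are not attractive}\}\le2^Ne^{-N\tau_0-2N/K}.
\end{equation}

\subsection{Walk-SAT with greedy steps}

We prove Theorem~\ref{th:up}. Suppose walk-SAT is at distance $r_0$ from an attractive solution $y$. As long as the distance is between $r_1$ and $r_0$, the run cannot stop by (a), and a step decreases the distance with probability at least $(1-q)/2$ by (c). Below $r_1$, a step does so with probability at least $q/K$, since every unsatisfied clause contains a wrong variable. Thus, with probability at least
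\begin{equation}
\label{eq:desc}
\pi_q=\Big(\frac{1-q}2\Big)^{r_0}\Big(\frac qK\Big)^{r_1},
\end{equation}
the run ends within $r_0\le N$ steps at a solution whose distance from $y$ is less than $r_1$.

By Lemma~\ref{le:Z} and (\ref{eq:bad}), w.h.p. the formula is unsatisfiable or has at least $2^{N-1}e^{-N\tau_0-N/K}$ attractive solutions. For each of them, the run starts at distance $r_0$ with probability $2^{-N}\binom N{r_0}$. At most $(eK)^{r_1}$ assignments lie within distance $r_1$ of its end point, so summing over the attractive solutions counts a run at most this often. Therefore
\[
\Ps\ge\tfrac12\,e^{-N\tau_0-N/K}\binom N{r_0}\,\pi_q\,(eK)^{-r_1}.
\]
The last two factors are $\exp[-O(N\ln K/K)]$, with a constant depending on $q$. Moreover
\[
\frac1N\ln\binom N{r_0}\ge\frac{r_0}N\ln\frac N{r_0}=\tau_0-\tau_*-O\Big(\frac{\ln K\,\ln\ln K}K\Big).
\]
So $\tau\le\tau_*+O(\ln K\ln\ln K/K)$, which proves the theorem. \qed

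\subsection{The pure walk dynamics}

We prove Theorem~\ref{th:walk}. The pure walk is repelled from solutions, an effect also used in Ref.~\cite{CHH}. If it nevertheless succeeded often, it would visit their neighborhoods far more often. Switching on greedy steps at the right moment would then contradict Theorem~\ref{th:low}.

Under the assumptions of the theorem, w.h.p. all solutions are attractive. For $K$-SAT, the bound (\ref{eq:bad}) is less than one. For $K$-XOR-SAT, attractiveness depends only on the variables $i(\mu,j)$, and their law is not changed by the conditioning in Lemma~\ref{le:att}. By Markov's inequality we also have $Z\le N2^Ne^{-N\tau_0}$ w.h.p.

Let the walk be at distance $r\in[r_1,r_0]$ from a solution $y$. The wrong variables can be covered by at most $2r/n$ sets of size $n$. By (b) they occupy at most $4dr$ positions in unsatisfied clauses, and by (a) there are at least $dN/4$ such positions. A step towards $y$ therefore has probability at most $16r/N\le\zeta/2$, where $\zeta=16\ln K/K$. For $\zeta\le1/2$ it follows that $\zeta^r$ is a supermartingale in this range. From any distance $r\le r_0$, the walk thus reaches $y$ without exceeding distance $r_0$ with probability at most
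\begin{equation}
\label{eq:ruin}
\zeta^{\,r-r_1}.
\end{equation}

Consider first the successful runs which stay at distance less than $r_0$ from their end point throughout. Their total probability is at most
\[
2^{-N}Z\sum_r\binom Nr\zeta^{\,r-r_1}=2^{-N}Z\,(1+\zeta)^N\zeta^{-r_1}\le e^{-N\tau_0+O(N\ln K/K)}.
\]

Every other successful run has a last step $t\le t_fN$ at which its distance from the end point is $r_0$. Let $g_t$ be the probability that, at step $t$, the walk is at distance $r_0$ from some solution. By (a), two solutions within distance $r_0$ of one assignment are less than $r_1$ apart, so there are at most $(eK)^{r_1}$ of them. By (\ref{eq:ruin}), these runs have total probability at most
\begin{equation}
\label{eq:last}
(eK)^{r_1}\,\zeta^{\,r_0-r_1}\sum_{t\le t_fN}g_t .
\end{equation}

To bound $g_t$, take the local heuristic which performs $t$ walk steps and then continues as walk-SAT with $q=1/2$, with cutoff $t_f+1$. By (\ref{eq:desc}) it succeeds with probability at least $g_t\pi_{1/2}$. Theorem~\ref{th:low} gives, w.h.p. and for all $t$ at once,
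\[
g_t\le\exp\big[-N(\tau_*-\varepsilon\Delta/2)+O(N\ln K/K)\big].
\]
On the other hand $\zeta^{\,r_0}=\exp[-N(\tau_0-\tau_*)+O(N\ln K\ln\ln K/K)]$. Inserting both into (\ref{eq:last}) gives $\tau\ge\tau_0-\varepsilon\Delta$ for large $K$. \qed

\section{Conclusion and outlook}

We have determined, for large $K$ and up to an error $o_K(1)\ln^2K/K$, the best time exponent which a local heuristic with linear cutoff can reach on satisfiable random $K$-SAT and $K$-XOR-SAT formulas. At high density the picture is the following:
\begin{itemize}
\item Walk-SAT with greedy steps can wait for a rare initial condition, at distance about $\kappa N\ln d/K$ from a solution, and then descend at a lower-order cost. It saves the entropy of this sphere.
\item No local heuristic saves more to leading order. By Proposition~\ref{pr:query}, neither does any algorithm which uses a bounded number of queries per run.
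\end{itemize}
The proof of Theorem~\ref{th:low} uses the uniform start only through the fact that a query algorithm can produce it. The bound therefore remains true if each run starts from a low-energy assignment prepared by a bounded number of queries.

Some questions remain open. The error term is too large to say anything about $K=3$, or about densities near the clustering transition, where $d$ is of order $\ln K$. Lemma~\ref{le:av} holds for every $K$, and applying it at more than two scales may give information there. The lower bound also needs independent runs of linear length. It does not cover a single exponentially long run, the search of Ref.~\cite{LiYe}, or global methods like Gaussian elimination. Whether walk-SAT without restarts has the exponent $\tau_*$ is not decided here.

\begin{thebibliography}{99}
\bibitem{SKC} B. Selman, H. Kautz, and B. Cohen, \emph{Noise strategies for improving local search}, Proc. AAAI (1994).
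\bibitem{BHW} W. Barthel, A. K. Hartmann, and M. Weigt, \emph{Solving satisfiability problems by fluctuations: The dynamics of stochastic local search algorithms}, arXiv:cond-mat/0301271.
\bibitem{SeMo} G. Semerjian and R. Monasson, \emph{Relaxation and metastability in the RandomWalkSAT search procedure}, arXiv:cond-mat/0301272.
\bibitem{Sc} U. Sch\"oning, \emph{A probabilistic algorithm for $k$-SAT and constraint satisfaction problems}, Proc. FOCS (1999).
\bibitem{CoFr} A. Coja-Oghlan and A. Frieze, \emph{Analyzing Walksat on random formulas}, arXiv:1106.0120.
\bibitem{CHH} A. Coja-Oghlan, A. Haqshenas, and S. Hetterich, \emph{Walksat stalls well below the satisfiability threshold}, arXiv:1608.00346.
\bibitem{GaSu} D. Gamarnik and M. Sudan, \emph{Performance of sequential local algorithms for the random NAE-$K$-SAT problem}, SIAM J. Comput. {\bf 46}, 590 (2017).
\bibitem{BrHu} G. Bresler and B. Huang, \emph{The algorithmic phase transition of random $k$-SAT for low degree polynomials}, arXiv:2106.02129.
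\bibitem{Yu} K. Yung, \emph{Limits of sequential local algorithms on the random $k$-XORSAT problem}, arXiv:2404.17775.
\bibitem{Vy} N. Vyas, \emph{Super Strong ETH is false for random $k$-SAT}, arXiv:1810.06081.
\bibitem{LiYe} A. Lincoln and A. Yedidia, \emph{Faster random $k$-CNF satisfiability}, arXiv:1903.10618.
\bibitem{Bo} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Commun. Math. Phys. {\bf 325}, 333 (2014).
\bibitem{BoCa} C. Bordenave and P. Caputo, \emph{Large deviations of empirical neighborhood distribution in sparse random graphs}, Probab. Theory Relat. Fields {\bf 163}, 149 (2015).
\bibitem{HuSe} B. Huang and M. Sellke, \emph{Tight Lipschitz hardness for optimizing mean field spin glasses}, arXiv:2110.07847.
\bibitem{AcPe} D. Achlioptas and Y. Peres, \emph{The threshold for random $k$-SAT is $2^k\log2-O(k)$}, J. Amer. Math. Soc. {\bf 17}, 947 (2004).
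\bibitem{PiSo} B. Pittel and G. B. Sorkin, \emph{The satisfiability threshold for $k$-XORSAT}, Combin. Probab. Comput. {\bf 25}, 236 (2016).
\bibitem{SAO} S. Seitz, M. Alava, and P. Orponen, \emph{Focused local search for random 3-satisfiability}, arXiv:cond-mat/0501707.
\bibitem{SiSp} M. Sipser and D. A. Spielman, \emph{Expander codes}, IEEE Trans. Inf. Theory {\bf 42}, 1710 (1996).
\bibitem{AcCo} D. Achlioptas and A. Coja-Oghlan, \emph{Algorithmic barriers from phase transitions}, Proc. FOCS (2008).
\end{thebibliography}
\end{document}
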